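# Collaborative PAC Learning with Few Visits and Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, $k$ players with different distributions learn one concept. The best known algorithms have $O(\ln k)$ *overhead* relative to a single player, and may return to a player $\Theta(\ln k)$ times. We strengthen this guarantee in both variants of the model. In the *personalized* variant, one visit per player suffices for $O(\ln k)$ overhead. In the *centralized* variant, two visits suffice for *constant* overhead in the number of labels, if the learner chooses which points are labeled and the VC dimension is $\Omega(k\ln k)$. When every drawn point is counted, we prove that the centralized overhead with $p$ visits is $k^{\Theta(1/p)}$, up to logarithmic factors. Limiting visits thus separates the two variants exponentially.

## 1 Introduction

Collaboration saves data, but it also makes demands on those who take part. Consider a research team that tours $k$ clinics to train a diagnostic rule. The team can decide on the spot how many patients to examine, yet coming back to a clinic is expensive. Copying a patient's record may also be much cheaper than obtaining a confirmed diagnosis. We ask how much of the benefit of collaboration survives with few visits, and how many labels it really needs.

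We work in the model of Blum, Haghtalab, Procaccia and Qiao [4]. There are $k$ distributions labeled by one target from a class of VC dimension $d$, and every player must receive a classifier of error at most $\epsilon$. The classifiers may differ in the *personalized* setting, and must coincide in the *centralized* setting. Blum et al. obtained overheads of $O(\ln k)$ and $O(\ln^2 k)$, respectively, and the latter was later reduced to $O(\ln k)$ [6, 14].

All of these algorithms train on a mixture of the players, find out who is badly served, and go back to those players for more data. Learning each task separately needs no return trips, but has overhead $k$. To our knowledge, no better one-visit bound has been published for general VC classes.

### 1.1 Overview of Results

In Section 3, we prove two main upper bounds. Theorem 3.1 gives a personalized algorithm that visits each player once and delivers that player's classifier before moving on. The $t$-th player supplies $O((d/t+\ln(k/\delta))/\epsilon)$ samples in expectation. The total therefore matches the best published bound for unrestricted algorithms. Theorem 3.8 gives a centralized algorithm that makes two visits and requests $O((d+k\ln(k/\delta))/\epsilon)$ labels. No function of $k$ multiplies $d$ in this bound, and the output belongs to the hypothesis class. The price is a large number of unlabeled points, and we make no claim about running time.

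In Section 4, we prove lower bounds. Theorem 4.1 shows that the $d\ln(k)/\epsilon$ total of Theorem 3.1 is optimal among algorithms that serve each player on departure. Theorem 4.2 shows that a centralized algorithm with a constant number of visits must draw polynomially more points, labeled or not.

The table lists the resulting overheads for constant $\delta$, with $d$ at least a large constant times $k\ln k$ and $p\le\frac12\log_2k$.

| Setting | What is counted | Visits | Overhead |
|---|---|---|---|
| Personalized | all samples | $1$ | $O(\ln k)$ |
| Centralized | labels | $1$ | $O(\ln k)$ |
| Centralized | labels | $2$ | $O(1)$ |
| Centralized | all samples | $1$ | $\Theta(k)$ |
| Centralized | all samples | $p$ | $\Omega(k^{1/(2p-1)}/p)$ and $O(k^{1/p}\ln k)$ |

We do not determine the exact exponent in the last row for $p\ge2$. In Appendix A, we sharpen the one-visit bound when $k$ is much larger than $d$.

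### 1.2 Related Work

Chen, Zhang and Zhou [6] and Nguyen and Zakynthinou [14] obtained logarithmic centralized overhead by multiplicative weights. The algorithm of [6] takes $O((d+k)\ln(k/\delta)/\epsilon)$ samples, and contacts every player in each of $\Theta(\ln(k/\delta))$ rounds.

Haghtalab, Montasser and Qiao [9] limit the number $r$ of *rounds*, where all sample sizes of a round are fixed in advance. They prove overhead bounds of $\tilde O(k^{2/r})$ and $\tilde\Omega(k^{1/r}/r)$. An $r$-round algorithm makes at most $r$ visits per player, but the converse fails, so their lower bound does not apply to visits. We borrow their use of geometrically spaced difficulty levels.

Chen, Papadimitriou and Peng [7] study the *memory* needed to learn one classifier in a few passes over the tasks. In their lower bound, a late task exposes the difficulty of an earlier task with constant labels, and the construction uses lines over finite fields. Our centralized hard instance shares both features. Its analysis resembles search on two rays [2], and its reduction to a small instance follows [4].

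Active learning from several distributions is studied in [15, 16]. The bounds there involve the disagreement coefficient or the star number, and carry logarithmic factors. Our label bound depends on the class only through $d$. It builds on learning from a cover [3], weighted majority [13], and the use of membership queries to make each counterexample more informative [5].

Finally, our one-visit analysis is a weighted form of the leave-one-out argument [12]. It is close in spirit to random-order online covering [8], where money spent on the current request also prepares for later ones.

## 2 Model

Let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. Each of $k\ge2$ players has a distribution $D_i$ labeled by a common $f^*\in\mathcal F$. We write $\mathrm{err}_i(f)$ for the error of $f$ on $D_i$, and assume $\epsilon,\delta\in(0,0.1)$. An algorithm *$(\epsilon,\delta)$-learns* if, on every instance, with probability at least $1-\delta$ its outputs satisfy $\mathrm{err}_i(f_i)\le\epsilon$ for all $i$. The centralized setting requires $f_1=\dots=f_k$. The *overhead* is the cost of the algorithm divided by $(d+\ln(1/\delta))/\epsilon$, the order of the optimal single-player sample complexity [10].

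The algorithm interacts with the players adaptively, one sample at a time. A *visit* is a maximal run of consecutive interactions with one player. A *$p$-visit* algorithm visits each player at most $p$ times, in an order of its own choosing. A one-visit personalized algorithm is *prompt* if it commits to $f_i$ before leaving player $i$. When we count *labels*, the algorithm may draw unlabeled points from a player and ask that player to label any of them.

We use the single-player learner $\mathcal A$ of Hanneke [10]. By the proof of Theorem 2 there, for every $\delta'\in(0,1)$, its error after $n$ samples is at most $1800(d+\ln(18/\delta'))/(n+1)$ with probability at least $1-\delta'$. Hence there is an absolute constant $\kappa\ge1$ such that:

- its expected error after $n\ge0$ samples is at most $\kappa d/(n+1)$;
- if $n\ge\kappa(d+\ln(1/\delta'))/\epsilon$, its error is at most $\epsilon$ with probability at least $1-\delta'$.

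We let $\mathcal A$ shuffle its input at random. A *Poisson sample of rate $\lambda$* consists of a $\mathrm{Poisson}(\lambda)$ number of independent draws.

**Lemma 2.1.** Let $Z_1,\dots,Z_s$ be independent Poisson samples of rates $\lambda_1,\dots,\lambda_s$ from players $i_1,\dots,i_s$. Then $h=\mathcal A(Z_1\cup\dots\cup Z_s)$ satisfies $\mathbb E\big[\sum_j\lambda_j\,\mathrm{err}_{i_j}(h)\big]\le\kappa d$.

*Proof.* We may assume $\lambda=\sum_j\lambda_j>0$. The shuffled union is a Poisson sample of rate $\lambda$ from the mixture with weights $\lambda_j/\lambda$. Its size $N$ satisfies $\mathbb E[1/(N+1)]\le1/\lambda$. So the expected error on the mixture is at most $\kappa d/\lambda$. $\square$

We also use two Chernoff bounds. A classifier of error above $\epsilon$ has empirical error at most $\epsilon/2$ on $n$ fresh samples with probability at most $e^{-\epsilon n/8}$. Also, $\Pr[X>2\lambda]\le e^{-\lambda/3}$ if $X$ is Poisson with mean $\lambda$, or is a sum of indicators whose conditional means add up to at most $\lambda$.

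## 3 Sample Complexity Upper Bounds

We first give the one-visit algorithm for the personalized setting, and then turn to learning a single classifier.

### 3.1 Personalized Setting

Since we cannot come back, each player must leave data behind for the players who follow. The difficulty is to decide how much. Our rule is that a player donates about as many samples as were needed to serve that player.

In a random order, a later player is exchangeable with the recent donors. Lemma 2.1 then shows that the pooled donations cut the average need by a constant factor, once the pool holds about $d/\epsilon$ samples. Because donations are proportional to need, a single pool handles all levels of difficulty at once.

The algorithm keeps a *library* $\mathcal P$, which is a list of labeled data sets called *pools*. It works in *epochs*, during which the library is frozen. Set
$$\Delta=\frac{\kappa d}{\epsilon},\qquad B=4096\Delta,\qquad\beta=\frac{\delta}{8k^2},\qquad n_0=\Big\lceil\frac{8\kappa}{\epsilon}\ln\frac1\beta\Big\rceil .$$
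Let $n_\ell=4^\ell n_0$ for $\ell\ge0$, and let $n_{-1}=0$. Let $L\ge0$ be the least index with $n_L\ge2\Delta$. The *checkpoints* are the numbers $1,2,4,\dots$ together with $k-1$.

---

**Algorithm 1** ONE-VISIT LEARNING

Order the players uniformly at random, set $\mathcal P\leftarrow\emptyset$, and open an epoch. For $t=1,\dots,k$:

1. Call VISIT on the $t$-th player with library $\mathcal P$.
2. Record the union of the donations made so far in this epoch as a new pool.
3. If the weights of this epoch sum to at least $B$ (the epoch is *full*), or $t$ is a checkpoint, add all pools recorded in this epoch to $\mathcal P$ and open a new epoch.

**VISIT**$(i,\mathcal P)$:

1. For $\ell=0,\dots,L-1$, run *trial $\ell$*. Draw from $D_i$ a Poisson sample $U$ of rate $n_\ell$ and a test sample $T$ of size $n_\ell$. Compute $\mathcal A(S\cup U)$ for every $S\in\mathcal P$. If one of these has error at most $\epsilon/2$ on $T$, the trial succeeds: output that classifier as $f_i$, set $J\leftarrow\ell$, and go to step 3.
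2. Run trial $L$, which always succeeds: output $f_i\leftarrow\mathcal A(n_L\text{ fresh samples})$ and set $J\leftarrow L$.
3. Set $Y$ to $n_J$ or $n_{J-1}$ by a fair coin. Draw the *donation*, a fresh Poisson sample of rate $Y$.
4. The *weight* of the visit is $W=n_J$ if $J\ge1$, and $W=0$ otherwise.

---

**Theorem 3.1.** Algorithm 1 is a prompt one-visit algorithm that $(\epsilon,\delta)$-learns $\mathcal F$ in the personalized setting. The expected number of samples taken from the $t$-th player is
$$O\Big(\frac1\epsilon\Big(\frac dt+\ln\frac k\delta\Big)\Big),$$
so the expected total is $O((d\ln k+k\ln(k/\delta))/\epsilon)$. The algorithm still $(\epsilon,\delta)$-learns if it is halted after $C(d+k)\ln(k/\delta)/\epsilon$ samples, for an absolute constant $C$.

To prove the theorem, let $c_i(\mathcal P)$ be the expected weight of VISIT$(i,\mathcal P)$. Weights are always below $8\Delta$. Adding a pool only adds candidates to each trial, so $c_i$ never increases as the library grows. Let $e_i(S,\lambda)$ be the expected error on $D_i$ of $\mathcal A(S\cup U)$, where $U$ is a Poisson sample of rate $\lambda$ from $D_i$. The first lemma measures the effect of one new pool on one player.

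**Lemma 3.2.** Let $Y$ be the donation rate in VISIT$(i,\mathcal P)$. For every pool $S$,
$$c_i(\mathcal P+S)\le\frac{c_i(\mathcal P)}4+\frac{16}{\epsilon}\,\mathbb E\big[Y\,e_i(S,Y)\big].$$

*Proof.* Run all trials under both libraries, using the same samples and the same shuffles for common pools. A trial that succeeds under $\mathcal P$ then succeeds under $\mathcal P+S$. Let $J,W$ refer to $\mathcal P$, and let $W'$ refer to $\mathcal P+S$.

We always have $W'\le W$. If $J=\ell\ge1$ and the new trial $\ell-1$ succeeds, then $W'\le W/4$. Therefore
$$c_i(\mathcal P+S)\le\frac{c_i(\mathcal P)}4+\sum_{\ell=1}^Ln_\ell\Pr[J=\ell\text{ and the new trial }\ell-1\text{ fails}].$$

Let $q_\ell$ and $q'_\ell$ be the failure probabilities of trial $\ell$ under the old and new library. Different trials are independent, so the probability in the sum equals $\Pr[J\ge\ell-1]\,q'_{\ell-1}(1-q_\ell)$. Moreover,
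$$\Pr[J\ge\ell-1](1-q_\ell)\le\Pr[J\in\{\ell-1,\ell\}]=2\Pr[Y=n_{\ell-1}].$$
Markov's inequality for the test error of the new candidate gives $q'_{\ell-1}\le2e_i(S,n_{\ell-1})/\epsilon$. Substituting these bounds and $n_\ell=4n_{\ell-1}$ proves the lemma. $\square$

The next lemma is where the random order enters.

**Lemma 3.3.** Let $R$ be a set of players, and let $\mu$ be the average of $c_i(\mathcal P)$ over $R$. Choose distinct $i_1,\dots,i_{s+1}\in R$ uniformly at random. Visit the first $s$ of them with library $\mathcal P$, and let $S$ be the union of their donations. Then
$$\mathbb E\big[c_{i_{s+1}}(\mathcal P+S)\big]\le\frac\mu4+\frac{16\Delta}{s+1}.$$

*Proof.* For the analysis, also visit $i_{s+1}$ with library $\mathcal P$. Let $Y_j$ and $Z_j$ be the rates and donations, and let $h=\mathcal A(Z_1\cup\dots\cup Z_{s+1})$. Given the players and the rates, the donations are independent Poisson samples. Lemma 2.1 gives $\mathbb E\big[\sum_jY_j\,\mathrm{err}_{i_j}(h)\big]\le\kappa d$.

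By symmetry the $s+1$ terms have equal means. Looking at the last one,
$$\mathbb E\big[Y_{s+1}\,e_{i_{s+1}}(S,Y_{s+1})\big]\le\frac{\kappa d}{s+1}.$$
Given $i_{s+1}$, the rate $Y_{s+1}$ is independent of $S$. Averaging Lemma 3.2 over $(i_{s+1},S)$ completes the proof. $\square$

We now follow the average need of the unvisited players from one epoch to the next. Only the epochs covering the first $k-1$ visits are considered.

**Lemma 3.4.** Condition on the history at the start of an epoch, and suppose the next checkpoint is $a$ visits away. Let $\mu$ and $\mu'$ be the averages of $c_i$ over the unvisited players before and after the epoch, each under the library of that moment. Let $\xi=2$ if the epoch is full, and $\xi=1/2$ otherwise. Then:

1. $\mathbb E[\mu']\le3\mu/8+16\Delta/a$;
2. $\mathbb E[\xi\mu']\le\mu$;
3. $\Pr[\text{the epoch is full}]\le k\mu/B$.

*Proof.* The case $\mu=0$ is trivial. Let $\mathcal P$ and $\mathcal P'$ be the two libraries, and let $z$ be the last player in the order. Given the history at the end of the epoch, $z$ is uniform among the unvisited players. So $\mu'$ is the conditional expectation of $c_z(\mathcal P')$.

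Continue the epoch hypothetically for all $a$ visits with library $\mathcal P$. This gives weights $W_1,\dots,W_a$ and pools $S_1,\dots,S_a$. Let $F_j$ be the event $W_1+\dots+W_j\ge B$. The real epoch is full exactly when $F_a$ occurs. Since $\mathbb E[W_j]=\mu$, Markov's inequality gives item 3.

For two distinct, uniformly random players $i,z$ among the $n$ unvisited ones,
$$\mathbb E[c_i(\mathcal P)c_z(\mathcal P)]=\frac{n^2\mu^2-\sum_jc_j(\mathcal P)^2}{n(n-1)}\le\mu^2 .$$
Bounding the indicator of $F_j$ by $(W_1+\dots+W_j)/B$, we get
$$\mathbb E[c_z(\mathcal P)\mathbf 1_{F_j}]\le j\mu^2/B.\tag{1}$$

Let $s^*=\lfloor B/(16\mu)\rfloor+1$ and $s=\min\{a,s^*\}$. Unless $F_{s-1}$ occurs, the pool $S_s$ joins the library. Monotonicity, Lemma 3.3 and (1) give
$$\mathbb E[\mu']\le\mathbb E[c_z(\mathcal P+S_s)]+\mathbb E[c_z(\mathcal P)\mathbf 1_{F_{s-1}}]\le\frac\mu4+\frac{16\Delta}s+\frac\mu{16}.$$
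If $s=s^*$, then $16\Delta/s\le\mu/16$. Hence $\mathbb E[\mu']\le3\mu/8$, which implies items 1 and 2. Otherwise $s=a\le B/(16\mu)$. Item 1 is then immediate, and (1) gives
$$\mathbb E[\xi\mu']\le\frac\mu2+2\,\mathbb E[c_z(\mathcal P)\mathbf 1_{F_a}]\le\frac\mu2+\frac\mu8.\qquad\square$$

*Proof of Theorem 3.1.* We first check accuracy. The library never has more than $k$ pools. A given candidate of error above $\epsilon$ passes trial $\ell$ with probability at most $\beta^{4^\ell}$, and these bounds sum to at most $2\beta$. So the probability that any such candidate is accepted is at most $2k^2\beta=\delta/4$. Since $n_L\ge\kappa(d+\ln(1/\beta))/\epsilon$, the probability that trial $L$ ever gives an inaccurate classifier is at most $k\beta\le\delta/16$.

Next we bound the expected cost. A visit takes at most $\mathbb E[2\sum_{\ell\le J}n_\ell+n_J]\le4(n_0+\mathbb E[W])$ samples in expectation. For a power of two $v\le k-1$, let $u_v$ be the expected value of $\mu$ after $v$ visits. Then $u_1\le8\Delta$. When $2v\le k-1$, item 1 of Lemma 3.4 and monotonicity give
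$$2v\,u_{2v}\le\tfrac34\,v\,u_v+32\Delta .$$
By induction, $u_v\le128\Delta/v$. For $t\ge2$, let $v\ge t/2$ be the largest power of two below $t$. The $t$-th player is uniform among those unvisited at time $v$, and the library only grows. So that player's expected weight is at most $u_v\le256\Delta/t$. The first player's weight is below $8\Delta$. This proves the bounds in expectation.

It remains to justify the cutoff. Let $\mu_r$ be the value of $\mu$ at the start of epoch $r$, or $0$ if there is no such epoch. Item 2 gives $\mathbb E[\mu_r\prod_{j<r}\xi_j]\le8\Delta$. At most $\log_2k+2$ epochs end without being full, so the product is at least $2^{r-1}/(16k^2)$ whenever epoch $r$ exists. Hence $\mathbb E[\mu_r]\le256\Delta k^22^{-r}$. By item 3, epoch $r$ is full with probability at most $k^32^{-r}/16$.

Thus, except with probability $\delta/16$, no epoch after the first $\lceil\log_2(k^3/\delta)\rceil$ is full. In that case there are $O(\ln(k/\delta))$ epochs, each of total weight less than $B+8\Delta$. Except with probability $3k\beta\le3\delta/16$, no Poisson sample exceeds twice its rate, and then each visit takes at most $6(n_0+W)$ samples. The total is $O(kn_0+\Delta\ln(k/\delta))$. The four failure probabilities add up to less than $\delta$. $\square$

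Since $\mathcal A$ is a majority vote of polynomially many consistent hypotheses, Algorithm 1 runs in polynomial time given a consistency oracle for $\mathcal F$.

### 3.2 Centralized Setting

If every sample is counted, visits can be saved by drawing ahead of need.

**Proposition 3.5.** For every $p\ge1$, some $p$-visit algorithm $(\epsilon,\delta)$-learns $\mathcal F$ in the centralized setting with $O(k^{1/p}(d+k)\ln(k/\delta)/\epsilon)$ samples.

*Proof.* Simulate the algorithm of [6], which takes at most $m=O((d+k)\ln(k/\delta)/\epsilon)$ samples. Visit a player only when the simulation needs a sample from that player and none is in stock. On the $j$-th visit, bring the player's total up to $\lceil mk^{j/p-1}\rceil$. The $p$-th visit reaches $m$, so no further visit is needed. If the simulation uses $m_i$ samples of player $i$, we draw at most $k^{1/p}(m/k+m_i)+1$. The sum over $i$ is at most $2k^{1/p}m+k$. $\square$

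Theorem 4.2 will show that a polynomial factor is unavoidable here. In the rest of this section we show that it can be paid entirely in unlabeled points.

Draw a multiset $X_i$ of $u=\lceil C_0(d\ln(1/\epsilon)+\ln(k/\delta))/\epsilon\rceil$ unlabeled points from each player, where $C_0$ is a large absolute constant. Let $\rho_i(f,g)$ be the fraction of $X_i$ on which $f$ and $g$ differ, and let $\rho=\max_i\rho_i$. To *merge* classifiers $g_1,\dots,g_k$ is to output any $f\in\mathcal F$ with $\rho_i(f,g_i)\le\epsilon/8$ for all $i$.

**Lemma 3.6.** With probability at least $1-\delta/2$, the following holds. Whenever $\rho_i(g_i,f^*)\le\epsilon/8$ for all $i$, merging is possible and gives error at most $\epsilon$ on every $D_i$.

*Proof.* By the relative VC bound [1, Theorem 5.7] and a union bound, with probability at least $1-\delta/2$ we have $\mathrm{err}_i(f)\le2\rho_i(f,f^*)+\epsilon/2$ for all $i$ and all $f\in\mathcal F$. The target is a valid output, and every valid output has $\rho_i(f,f^*)\le\epsilon/4$. $\square$

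**Corollary 3.7.** A one-visit algorithm $(\epsilon,\delta)$-learns $\mathcal F$ in the centralized setting, with output in $\mathcal F$, using $O((d+k)\ln(k/\delta)/\epsilon)$ labeled samples and $ku$ unlabeled points.

*Proof.* Run Algorithm 1 with parameters $(\epsilon/16,\delta/4)$, and draw $X_i$ during the visit to $i$. The outputs $g_i$ are independent of the sets $X_i$. If they are accurate, a Chernoff bound gives $\rho_i(g_i,f^*)\le\epsilon/8$ for all $i$, except with probability $\delta/4$. Now merge. $\square$

A second visit removes the factor $\ln k$ from the $d$ term altogether. Two observations are responsible. First, $\mathcal F$ has a cover in the metric $\rho$ of logarithmic size $O((d+k)\ln(1/\epsilon))$. Covering the uniform mixture at scale $\epsilon/k$ would give $d\ln(k/\epsilon)$ instead. Second, labels can be chosen so that each yields about $\epsilon\ln(1/\epsilon)$ bits of information. Either many points are contested and we ask about one of them, or the vote is nearly unanimous and any mistake is very informative. The two factors of $\ln(1/\epsilon)$ cancel.

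Set $\alpha=\epsilon/80$, $\theta=\sqrt\alpha$, $\gamma=\alpha^2/8$ and $n=\lceil\ln(4k/\delta)/\alpha\rceil$. Call $G\subseteq\mathcal F$ *$\gamma$-separated* if $\rho(f,g)>\gamma$ for all distinct $f,g\in G$.

---

**Algorithm 2** TWO-VISIT LEARNING

*First visits.* Draw $X_1,\dots,X_k$. Choose a maximal $\gamma$-separated $G\subseteq\mathcal F$, and give each member weight $1$.

*Second visits.* For $i=1,\dots,k$, repeat the following.

1. Let $h$ be the weighted majority vote of $G$. Let $V$ consist of the points of $X_i$ at which each label has more than a $\theta$ fraction of the weight.
2. If $|V|\ge\alpha u$, request the label of a uniform point of $V$. Otherwise make a *test*: request the label of a uniform point of $X_i$. A test is a *surprise* if its point lies outside $V$ and $h$ mislabels it.
3. Multiply by $\theta$ the weight of every member of $G$ that disagrees with the label.
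4. Let $s$ be the number of tests of player $i$. If $s\ge n$ and at most $\alpha s$ of them were surprises, let $g_i$ be the majority of the $s$ classifiers $h$ used in those tests, and leave player $i$.

Merge $g_1,\dots,g_k$.

---

**Theorem 3.8.** Algorithm 2, halted after a suitable number
$$Q=O\Big(\frac1\epsilon\Big(d+k\ln\frac k\delta\Big)\Big)$$
of label requests, $(\epsilon,\delta)$-learns $\mathcal F$ in the centralized setting. It visits each player at most twice, draws $ku$ unlabeled points, and outputs a member of $\mathcal F$.

We need the following packing bound. The case of a single distribution is classical; see [11].

**Lemma 3.9.** Every $\gamma$-separated $G\subseteq\mathcal F$ satisfies $\ln|G|=O((d+k)\ln(1/\gamma))$.

*Proof.* Let $N=|G|$, which is finite because the sets $X_i$ are finite. For each $i$, prepare an infinite tape of independent uniform points of $X_i$.

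Encode $f\in G$ as follows. Start with $G'=G$, and go through $i=1,\dots,k$. While $\rho_i(\mathrm{maj}(G'),f)>\gamma/2$, read the next point on tape $i$ and delete the members of $G'$ that disagree with $f$ there. When this stops, record $h_i=\mathrm{maj}(G')$.

Each read removes at least half of $G'$ with probability above $\gamma/2$, and $f$ is never removed. So the expected number of reads is at most $2\log_2(N)/\gamma$. By Markov's inequality and averaging, we can fix the tapes so that at least $N/2$ members of $G$ use at most $m=\lfloor4\log_2(N)/\gamma\rfloor$ reads.

The number of reads on each tape and the labels of the points read determine $h_1,\dots,h_k$. These in turn determine $f$, since $G$ is $\gamma$-separated. There are at most $\binom{m+k}k$ vectors of read counts. For each, Sauer's lemma allows at most $\binom{m+d}d$ labelings. Therefore
$$\frac N2\le\binom{m+k}k\binom{m+d}d\le\binom{2m+d+k}{d+k}.$$
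With $x=\log_2(N)/(d+k)$, this gives $x\le1+\log_2(e(8x/\gamma+1))$. Hence $x=O(\ln(1/\gamma))$. $\square$

*Proof of Theorem 3.8.* Fix $X_1,\dots,X_k$. We first check accuracy. Let $I_j$ indicate a surprise at the $j$-th test of player $i$, and let $\pi_j$ be its conditional mean. Since $1-\pi(1-1/e)\le e^{-\pi/2}$, the process $\exp(\sum_{j\le s}(\pi_j/2-I_j))$ is a nonnegative supermartingale. By Ville's maximal inequality, except with probability $\delta/(4k)$,
$$\sum_{j\le s}\pi_j\le2\sum_{j\le s}I_j+2\ln(4k/\delta)\quad\text{for all }s.$$
When we leave player $i$, the right side is at most $4\alpha s$. The classifier of the $j$-th test errs on at most a $\pi_j+\alpha$ fraction of $X_i$. These errors average at most $5\alpha$, so the majority vote satisfies $\rho_i(g_i,f^*)\le10\alpha=\epsilon/8$.

We now count labels. Let $\lambda=\ln(1/\alpha)$ and
$$Q=\big\lceil8\ln|G|/(\alpha\lambda)\big\rceil+24kn .$$
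By Lemma 3.9, $Q$ has the stated order.

A request that is not a test multiplies the total weight by at most $1-\theta(1-\theta)\le e^{-\theta/2}\le e^{-\alpha\lambda/4}$. A surprise multiplies it by at most $2\theta\le e^{-\lambda/4}$. No request increases it. By the stopping rule, a player with $\sigma$ surprises so far has had at most $n+\sigma/\alpha$ tests. So if $Q$ requests are made, the total weight is at most
$$|G|\exp\big(-\alpha\lambda(Q-kn)/4\big).$$

By maximality, some $g^*\in G$ has $\rho(g^*,f^*)\le\gamma$. Each request contradicts $g^*$ with conditional probability at most $\gamma/\alpha=\alpha/8$. Except with probability $e^{-\alpha Q/24}\le\delta/4$, at most $\alpha Q/4$ of the first $Q$ requests contradict it. Its weight then stays at least $e^{-\alpha\lambda Q/8}$.

Comparing the two bounds would give $Q\le8\ln|G|/(\alpha\lambda)+2kn$, which is false. So on this event the algorithm finishes before the cutoff. Lemma 3.6 and a union bound complete the proof. $\square$

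## 4 Sample Complexity Lower Bounds

We first show that Algorithm 1 is optimal in its $d$ term, and then that it has no centralized counterpart. In both constructions, a draw is *informative* with probability $8\epsilon$. Otherwise it is a dummy point $\bot$, which every hypothesis labels $0$. By Wald's identity, the expected number of informative draws is $8\epsilon$ times the expected number of draws.

### 4.1 Tight Lower Bound for the Personalized Setting

Blum et al. [4] proved that $\Omega(\ln k)$ overhead is necessary for all algorithms when $d=k$. For prompt algorithms, this holds for every $d$ and $k$. Let $H_k=\sum_{t\le k}1/t$.

**Theorem 4.1.** For all $d$ and $k$, there is a class of VC dimension $d$ for which every prompt one-visit $(\epsilon,\delta)$-learning algorithm takes at least $dH_k/(48\epsilon)$ samples in expectation on some instance.

**Hard instance distribution.**

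- The instance space consists of $\bot$ and all pairs $(w,a)$, where $a\in[d]$ and $w$ is a sequence of fewer than $k$ vectors from $\{0,1\}^d$.
- Each sequence $v=(v_1,\dots,v_k)$ of such vectors defines a hypothesis. It labels $((v_1,\dots,v_{j-1}),a)$ by the $a$-th bit of $v_j$, and labels all other points $0$. The target $v$ is uniform.
- The players receive the *depths* $1,\dots,k$ in uniformly random order. An informative draw at depth $j$ is $((v_1,\dots,v_{j-1}),a)$, with $a$ uniform.

*Proof of Theorem 4.1.* A shattered set admits the all-ones labeling, so its sequences $w$ are prefixes of one another. If one is a proper prefix of another, a positive label at the longer one determines all labels at the shorter one. So a shattered set uses a single $w$, and the VC dimension is $d$.

However the algorithm picks its next player, the depths appear in uniformly random order. Call a visit a *record* if its depth exceeds all earlier depths. The record indicators are independent with means $1/t$. So their sum $R$ has $\mathbb E[R]=H_k$ and $\mathbb E[R^2]\le2H_k^2$.

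Let $E$ be the event that some record visit has fewer than $d/2$ informative draws. Consider the end of the first such visit, say at depth $j$. Earlier samples do not depend on $v_j$. So, given the depths and the transcript, more than $d/2$ bits of $v_j$ are still independent and uniform. With probability at least $1/2$, the output mislabels at least half of the corresponding points, and its error exceeds $\epsilon$. Hence $\Pr[E]\le2\delta<0.2$.

By Cauchy–Schwarz, $\mathbb E[R\,\mathbf 1_{E^c}]\ge(1-\sqrt{0.4})H_k\ge H_k/3$. So the expected number of informative draws is at least $dH_k/6$. $\square$

If the algorithm were forced to visit the players by increasing depth, every visit would be a record, and the same argument would give $\Omega(dk/\epsilon)$. Theorem 3.1 therefore cannot hold for an adversarial order.

### 4.2 Lower Bound for the Centralized Setting

**Theorem 4.2.** Let $p\ge1$, $k\ge2^{2p-1}$ and $d\ge28pk$. There is a class of VC dimension at most $d$ for which every $p$-visit centralized $(\epsilon,\delta)$-learning algorithm draws
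$$\Omega\Big(\frac{d\,k^{1/(2p-1)}}{p\,\epsilon}\Big)$$
points in expectation on some instance. The bound counts labeled and unlabeled points together.

Together with Proposition 3.5, this shows that $\Theta(\ln k/\ln\ln k)$ visits are necessary and sufficient for polylogarithmic centralized overhead.

The idea is to pair up the players. In each pair, one player holds a hidden structure that must be learned in order to tell the two apart. The algorithm knows neither which player holds it nor how large it is. It must alternate between the two, and with few visits it is bound to overshoot.

**Hard instance distribution.** Put
$$r=2p-1,\quad\Lambda=\lfloor d/14\rfloor,\quad g=\lfloor k/2\rfloor,\quad K=\lfloor k^{1/r}\rfloor,\quad m_h=\lfloor\Lambda/(kr)\rfloor K^h .$$
Then $K\ge2$ and $1\le m_0<\dots<m_r\le\Lambda$. Let $Q=800dk$, and choose a prime $q$ such that $\eta=(\Lambda^2+Q+1)/q\le1/(200r)$.

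- The instance space consists of $\bot$ and $g$ disjoint copies of $\mathbb F_q^2$.
- A *configuration* of a copy is a triple $(b,m,P)$, with $b\in\{0,1\}$, $m\ge1$, and $P$ a polynomial of degree less than $m$. It labels the graph of $P$ by $b$, and the rest of the copy by $1-b$.
- A hypothesis chooses a configuration for each copy, with the values of $m$ summing to at most $2\Lambda$.
- Each copy has two players, named $0$ and $1$. An informative draw of player $y$ is uniform over the points of that copy labeled $y$. If $k$ is odd, the extra player always draws $\bot$.
- The distribution $\nu$ on configurations chooses $b$ uniformly. It sets $m=m_h$ with probability proportional to $K^{-h}$, for $0\le h<r$, and then chooses $P$ uniformly.

The label of a point is determined by the point and the player it came from, so unlabeled draws are as useful as labeled ones. The normalizing constant of $\nu$ lies in $[1,2]$. Hence, for $0\le h<r$,
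$$\mathbb E_\nu[m]\le rm_0\le\frac\Lambda{2g},\qquad\Pr_\nu[(b,m_h)]\cdot m_{h+1}\ge\frac{m_0K}4.\tag{2}$$

To bound the VC dimension, fix $14\Lambda$ points. In one copy, their labels are determined by $b$, $m$, and a set of at most $m$ of the points. This set lists all the points on the graph if there are fewer than $m$, and otherwise lists any $m$ of them, which determine $P$. There are at most $2^{2\Lambda}$ choices for the vector of values $m$. Since $g\le2\Lambda$, the number of labelings is at most
$$2^g\,2^{2\Lambda}(7e)^{2\Lambda}\le(28e)^{2\Lambda}<2^{14\Lambda}.$$
So the VC dimension is less than $14\Lambda\le d$.

**Lower bound for one pair.** We first analyze the two players of a single copy.

**Lemma 4.3.** Let $\mathcal B$ be a $p$-visit centralized algorithm for one pair that halts after at most $Q$ informative draws. Suppose that on every configuration with $m\le\Lambda$, it has error at most $\epsilon$ on both players with probability at least $0.89$. Then, on a configuration drawn from $\nu$, it makes at least $m_0K/16$ informative draws in expectation.

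*Proof.* Think of each player's informative points as written on a tape. In the *null experiment*, both tapes contain independent uniform points of $\mathbb F_q^2$, labeled by the player's name. We halt $\mathcal B$ if it would exceed its limits on visits or draws.

Fix $b$ and $m\le\Lambda$, and let $P$ be uniform. The first $m$ points of player $b$ have distinct first coordinates, except with probability $m^2/q$. In that case their second coordinates are independent and uniform. Given $P$, each point of the other player is within total variation distance $1/q$ of uniform. We conclude:

$(*)$ An event determined by the first $m$ points on tape $b$, the first $Q+1$ points on the other tape, and the randomness outside the tapes has probability within $\eta$ of its null probability.

We claim that, with null probability at least $1/2$, both players produce at least $m_r$ informative points. Let $G_b$ be the event that $\mathcal B$ halts with fewer than $m_r$ from player $b$, and let $x$ be its null probability. On $G_b$, point $m_r$ of tape $b$ and point $Q+1$ of the other tape are unread. Let $G'_b$ be the event that $G_b$ occurs and the output mislabels at least one of these two points.

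In the null experiment the two points are independent and uniform, and carry opposite labels. Any classifier gets both right with probability at most $1/4$, so $\Pr[G'_b]\ge3x/4$. Under $(b,m_r)$, an accurate output mislabels each of them with probability at most $1/8$, so $\Pr[G'_b]\le0.11+(x+\eta)/4$. By $(*)$, we get $x\le0.22+2.5\eta\le1/4$. A union bound over $b$ proves the claim.

For $0\le h<r$, let $E_{b,h}$ be the event that player $1-b$ produces its $m_{h+1}$-th informative point while player $b$ has produced fewer than $m_h$. Suppose that both players reach $m_r$ and no $E_{b,h}$ occurs. Let $t_h<t'_h$ be the times at which the two players reach $m_h$. Then
$$t_0<t'_0<t_1<t'_1<\dots<t_r<t'_r .$$
The algorithm switches players between $t_h$ and $t'_h$ for every $h$. That makes at least $r+1=2p$ switches, and hence at least $2p+1$ visits, which is impossible.

So the null probabilities of the $2r$ events $E_{b,h}$ sum to at least $1/2$. On $E_{b,h}$, the algorithm makes at least $m_{h+1}$ informative draws. Apply $(*)$ to $E_{b,h}$ with $m=m_h$, and use (2). The expected number of informative draws under $\nu$ is at least
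$$\frac{m_0K}4\Big(\frac12-2r\eta\Big)\ge\frac{m_0K}{16}.\qquad\square$$

*Proof of Theorem 4.2.* Consider a $p$-visit algorithm that draws at most $M$ points in expectation on every instance. We may assume $M\le dk/\epsilon$, since otherwise we are done.

Build an algorithm $\mathcal B$ for one pair as follows. Place the given pair in a uniformly random copy $j$. Draw the other configurations independently from $\nu$, conditioned on the event $A_j$ that their values of $m$ sum to at most $\Lambda$. Simulate the $k$-player algorithm, and stop early if the given pair produces $Q$ informative draws.

For every given configuration with $m\le\Lambda$, the simulated instance is realizable. By Markov's inequality, the early stop has probability at most $8\epsilon M/Q\le0.01$. So Lemma 4.3 applies to $\mathcal B$.

Now draw all $g$ configurations independently from $\nu$, and let $A$ be the event that their values of $m$ sum to at most $2\Lambda$. Then $A_j\subseteq A$. By (2) and Markov's inequality, $\Pr[A_j]\ge1/2$. On $A$, let $N_j$ be the number of informative draws from copy $j$. The expected number of informative draws of $\mathcal B$ under $\nu$ is at most
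$$\frac1g\sum_j\mathbb E[N_j\mid A_j]\le\frac2g\,\mathbb E\Big[\mathbf 1_A\sum_jN_j\Big]\le\frac{16\epsilon M}g .$$
Lemma 4.3 now gives $M\ge gm_0K/(256\epsilon)$. The theorem follows from $g\ge k/3$, $m_0\ge\Lambda/(2kr)$, $\Lambda\ge d/28$ and $K\ge k^{1/r}/2$. $\square$

## A Extension to Many Players

When $k$ is much larger than $d$, the $k\ln k$ term of Theorem 3.1 can be reduced without a second visit.

**Theorem A.1.** Some prompt one-visit algorithm $(\epsilon,\delta)$-learns $\mathcal F$ in the personalized setting with expected sample complexity
$$O\Big(\frac1\epsilon\Big(d\ln k+k\ln\frac{\min\{d,k\}}\delta\Big)\Big).$$

*Proof.* If $d/\delta>k^{1/4}$, then $\ln(k/\delta)\le5\ln(d/\delta)$, and Theorem 3.1 suffices.

Otherwise, visit the players in random order. From the $t$-th player, take a Poisson sample of rate $1/\epsilon$ and a test sample of size $\lceil(8/\epsilon)\ln(4\kappa dk/(t\delta))\rceil$. Let $h_t$ be the output of $\mathcal A$ on the union of the first $t$ Poisson samples. If its test error is at most $\epsilon/2$, give it to the player. If not, learn that player's task from fresh samples, with failure probability $\delta/(4k)$.

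By Lemma 2.1 and symmetry, the expected error of $h_t$ on the $t$-th player is at most $\kappa d\epsilon/t$. So $h_t$ is both inaccurate and accepted with probability at most
$$\frac{\kappa d}t\cdot\frac{t\delta}{4\kappa dk}=\frac\delta{4k}.$$
A union bound proves correctness.

Since $\sum_{t\le k}\ln(k/t)\le k$, the Poisson and test samples cost $O(k\ln(d/\delta)/\epsilon)$ in expectation. By Markov's inequality, $h_t$ is rejected with probability at most $2\kappa d/t$. Rejections therefore cost $O(d\ln(k)\,(d+\ln(k/\delta))/\epsilon)$ in expectation. This is $O(k/\epsilon)$, because $d/\delta\le k^{1/4}$. $\square$
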